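# Multi-View Capacities Determine Binary-Input Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a channel can be recovered from the capacities of its multi-view versions, in which the receiver sees $d$ independent noisy copies of each transmitted symbol. We show that two binary-input channels with finite output alphabets, whose $d$-view capacities agree for all large $d$, are equivalent: up to exchanging the inputs, each is a degraded version of the other. The same holds for nonzero information rates under fixed input distributions. Once the output alphabet size is bounded, finitely many capacities suffice. We also prove uniqueness within the class of binary-input symmetric channels with arbitrary output alphabets. Finally, we show that uniqueness fails for every input alphabet of size at least three, and we construct a continuum of inequivalent binary-input channels with real outputs that share all their uniform-input information rates.

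## I. Introduction

Suppose that every transmitted symbol reaches the receiver through $d$ independent uses of a channel $W$, as happens when a stored DNA molecule is read repeatedly. Each $d$ gives a capacity $C^{(d)}(W)$, so the channel produces a sequence of numbers. In this paper, we ask whether this sequence determines the channel.

Rameshwar and Weinberger [1] showed that the information rate of a multi-view discrete memoryless channel (DMC) approaches the input entropy with a gap of $\exp(-d\rho+O(\log d))$, where $\rho$ is the least Chernoff information between two rows of the channel. This exponent also appears in the work of Levenshtein [2] and of Kanaya and Han [3]. The sequence therefore reveals at least one parameter of $W$. We show that for a binary-input DMC it reveals the whole channel, up to equivalence. When all transition probabilities are positive, the channel is already determined by the exponent and its polynomial corrections.

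Earlier work on multi-view channels goes in the forward direction. It computes the capacity of the multi-view binary symmetric channel (BSC) [4], bounds multi-view capacities by information combining [5], and studies a Poisson number of views [1], [6]. We know of no earlier treatment of the inverse question.

Its closest relative is the MMSE conjecture of Guo, Wu, Shamai and Verdú [7]. There the noise is Gaussian, and one asks whether the information curve determines the input distribution. Partial positive answers were obtained from low-SNR expansions [8], [9], and a recent preprint gives a counterexample [10]. In our problem the noise law is unknown, and the argument works at large $d$.

The question is also in the spirit of Kac's drum [11] and of inverse problems for random walks [12]. Recovering an analytic object from a local asymptotic expansion is a familiar idea in spectral geometry [13]. Our integral formula is an application of standard Mellin calculus [14]; see [15] for related formulas in information theory. The main work lies in isolating the local expansion and in recovering the channel from it.

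Section II fixes notation, Section III states the results, and Section IV proves the integral formula and outlines the argument. Section V gives the counterexamples, and Section VI treats symmetric channels. Section VII contains the proofs for DMCs, and Section VIII lists open questions.

## II. Notation Conventions

Logarithms are natural, $h_b$ is the binary entropy function, and $c$ denotes a positive constant that may change between occurrences. A sequence is *negligible* if it is $O(d^{-B})$ for every $B$. We write $\int_{(\gamma)}$ for an upward integral along the line $\Re s=\gamma$. When two channels are compared, they are indexed by $\nu\in\{1,2\}$.

A DMC has finite alphabets. Other channels have standard Borel output alphabets, and $W(y|x)$ then denotes a density. The $d$-view channel has law $W^{(d)}(y^d|x)=\prod_{j=1}^dW(y_j|x)$, and $C^{(d)}(W)$ is its capacity.

Two channels are *equivalent* if, after a permutation of the inputs, each is a degraded version of the other. For DMCs, this means that they differ only by relabeling and by merging or splitting proportional columns. When input distributions are specified, the permutation must also carry one to the other. Equivalent channels clearly have the same multi-view capacities.

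For binary inputs, put $p=\Pr[X=0]$ and $q=1-p$, and write
$$I^{(d)}(W,p)=I(X;Y^d),\qquad H_d(p)=h_b(p)-I^{(d)}(W,p).$$
Let $\mu$ be the law of $\log\frac{W(Y|0)}{W(Y|1)}$ given $X=1$, restricted to finite values, and let
$$\phi(s)=\int e^{s\ell}\mu(\mathrm d\ell).$$
This function is holomorphic for $0<\Re s<1$, and it is continuous and bounded by $1$ on the closed strip. The measure $\mu$ determines the law of the likelihood ratio under both inputs, and that ratio is a sufficient statistic. Hence two binary-input channels are equivalent exactly when $\phi_2(s)\equiv\phi_1(s)$ or $\phi_2(s)\equiv\phi_1(1-s)$.

For a DMC,
$$\phi(s)=\sum_{y:\,W(y|0)W(y|1)>0}W(y|0)^sW(y|1)^{1-s}$$
is a finite exponential sum. Two such sums that agree at infinitely many real points are identical.

For a binary-input memoryless symmetric (BIMS) channel, $\phi(s)=\phi(1-s)$, and $p=1/2$ achieves every $C^{(d)}$.

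## III. Main Results

Consider first an erasure channel with erasure probability $\epsilon\in(0,1)$, a Z-channel with parameter $\epsilon$, and a BSC with Bhattacharyya parameter $\epsilon$. All three have $\rho=-\log\epsilon$. Their equivocations $H_d(1/2)$ are of order $\epsilon^d$, $d\epsilon^d$ and $\epsilon^d/\sqrt d$, respectively. Lower-order terms thus separate channels that the exponent does not. Our main theorem says that the full sequence separates all binary-input DMCs.

**Theorem III.1.** *Let $W_1,W_2$ be binary-input DMCs, possibly with zero entries and with different output alphabets.*

1. *If $C^{(d)}(W_1)=C^{(d)}(W_2)$ for all sufficiently large $d$, then $W_1$ and $W_2$ are equivalent.*
2. *If $I^{(d)}(W_1,p_1)=I^{(d)}(W_2,p_2)>0$ for all sufficiently large $d$, then $(W_1,p_1)$ and $(W_2,p_2)$ are equivalent.*
3. *Suppose that both channels have positive entries and positive capacity, and let $\rho$ be the smaller of their Chernoff informations $-\log\min_{[0,1]}\phi_\nu$. If*
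$$C^{(d)}(W_1)-C^{(d)}(W_2)=O(d^{-B}e^{-d\rho})\quad\text{for every }B,$$
*then the channels are equivalent.*

Under the assumptions of part 3, the capacities of inequivalent channels therefore cannot approach each other with an exponent larger than $\rho$.

If the output alphabet size is bounded, an initial segment of the sequence is enough.

**Corollary III.1.** *For each $m\ge2$ there is a finite $d_0(m)$ with the following property: two binary-input DMCs with at most $m$ outputs are equivalent whenever their capacities agree for $1\le d\le d_0(m)$. Any such number satisfies $d_0(m)\ge 2m-2$.*

Among symmetric channels, the output alphabet need not be finite. The next theorem covers, for example, the binary-input Gaussian channel and the Poisson approximation channel of [1].

**Theorem III.2.** *Two BIMS channels with arbitrary output alphabets are equivalent if their $d$-view capacities agree for all sufficiently large $d$.*

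Our last result shows where uniqueness ends.

**Theorem III.3.**

1. *For every finite input alphabet of size at least three, there are two inequivalent DMCs with the same $C^{(d)}$ for all $d$.*
2. *With four inputs, there is a continuum of pairwise inequivalent DMCs with positive entries and the same $C^{(d)}$ for all $d$.*
3. *There is a continuum of pairwise inequivalent binary-input channels with real outputs and the same $I^{(d)}(W,1/2)$ for all $d$. One of them is a BIMS channel.*

## IV. Proof Sketch of Main Results

### A. An Exact Formula for the Equivocation

Define
$$k_p(s)=\frac{\pi\,p^sq^{1-s}}{s(1-s)\sin\pi s},\qquad k=k_{1/2}.$$
This kernel decays exponentially along vertical lines. It has double poles at $0$ and $1$, and simple poles at all other integers. We also use its periodization $k_p^{[\tau]}(s)=\sum_{r\in\mathbb Z}k_p(s+ir\tau)$, with $k_p^{[\infty]}=k_p$.

**Lemma IV.1.** *For every binary-input channel and all $p,\gamma\in(0,1)$,*
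$$H_d(p)=\frac1{2\pi i}\int_{(\gamma)}\phi(s)^dk_p(s)\,\mathrm ds.\tag{1}$$

*Proof.* Let $g(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function is homogeneous of degree one and vanishes when $ab=0$. The equivocation is the sum, or integral, of $g\big(pW^{(d)}(y^d|0),\,qW^{(d)}(y^d|1)\big)$ over $y^d$.

Since $\partial_x^2g(x,1)=-1/(x(1+x))$, two integrations by parts give, for $0<\Re s<1$,
$$\int_0^\infty g(x,1)x^{-s-1}\mathrm dx=\frac1{s(1-s)}\int_0^\infty\frac{x^{-s}}{1+x}\mathrm dx=\frac{\pi}{s(1-s)\sin\pi s}.$$
By Mellin inversion, $g(pa,qb)=\frac1{2\pi i}\int_{(\gamma)}a^sb^{1-s}k_p(s)\,\mathrm ds$ for $a,b>0$. Now apply Fubini's theorem. ∎

In particular,
$$H_d(\tfrac12)=\int_{\mathbb R}\phi(\tfrac12+it)^d\,w(t)\,\mathrm dt,\qquad w(t)=\frac1{(1+4t^2)\cosh\pi t}.\tag{2}$$
Taking $\phi\equiv1$ shows that $\int w=\log2$.

### B. Outline

For a DMC, we move the contour in (1) to the real minimizer of $\phi$. The residues collected on the way can be matched one at a time. Two difficulties remain.

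First, $\phi$ is almost periodic along vertical lines, so distant saddle points can compete with the real one. Lemma VII.1 isolates the expansion at the real saddle point without any Diophantine assumption on the likelihood ratios.

Second, this expansion gives only one combination of the two local inverse branches of $\phi$. We continue that combination along the real axis. It inherits poles from $k_p$, at locations that encode the values of $\phi$ at integers, and the residues identify the integers. This is Proposition VII.1.

For general BIMS channels, $\phi$ need not extend beyond the strip, and a conformal mapping argument replaces the use of these poles.

## V. Larger Alphabets and Some Examples

In this section, we prove Theorem III.3.

### A. Three or More Inputs

*Proof of part 1.* Let $W_1$ be the $3\times15$ matrix whose columns are the cyclic shifts of
$$(1,2,3),\quad(2,1,0),\quad(3,2,0),\quad(1,3,0),\quad(1,4,0),$$
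divided by $23$. Define $W_2$ in the same way, with $(4,1,0)$ in place of $(1,4,0)$. By cyclic symmetry and concavity, the uniform input achieves every $C^{(d)}$ for both channels.

For an output string $y^d$, put $a_x=W^{(d)}(y^d|x)/3$. Its contribution to the equivocation is
$$g(a_1,a_2)+g(a_2,a_3)+g(a_3,a_1)$$
plus a correction that vanishes if some $a_x$ is zero. The corrections involve only the three columns with full support, which the channels share.

Next, restrict the channels to inputs $1$ and $2$. Up to the factor $1/23$, the columns without zeros are
$$(1,2),\ (2,3),\ (3,1),\ (2,1),\ (3,2),\ (1,3),$$
together with $(1,4)$ for $W_1$ and $(4,1)$ for $W_2$. Exchanging coordinates turns one list into the other. Since $g$ is symmetric, $\sum_{y^d}g(a_1,a_2)$ is the same for both channels. The other two pairs follow by cyclic symmetry, so the capacities agree.

An equivalence would have to preserve the columns with full support, which forces its input permutation to be cyclic. But $W_1$ is invariant under cyclic permutations and has no column proportional to $(4,1,0)$. The channels are therefore inequivalent.

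Adding $j$ noiseless inputs, each with its own new output, preserves inequivalence and changes both capacities to $\log(e^{C^{(d)}}+j)$. ∎

*Proof of part 2.* Let the input be a pair of bits. Each view draws a pair of crossover probabilities from $\{0.1,0.2\}^2$, reveals it, and sends the two bits through independent BSCs with these parameters. The two parameters have uniform marginals and coincide with probability $\theta\in(0,1)$.

The uniform input is optimal by symmetry. Given the revealed parameters, the mutual information is a sum of one term for each bit. Its mean depends only on the marginals, so $C^{(d)}$ does not depend on $\theta$. After one view, however, the largest posterior probability equals $0.81$ with probability $\theta/2$. Different values of $\theta$ therefore give inequivalent channels. ∎

### B. Two Inputs and Real Outputs

*Proof of part 3.* We deform a symmetric channel by a change of variable that preserves (1). Start from
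$$\phi_0(s)=\exp\big(1-s(1-s)-\sqrt s-\sqrt{1-s}\big).$$
The Lévy density $f(x)=x^{-3/2}e^{-1/(4x)}/(2\sqrt\pi)$, $x>0$, has Laplace transform $e^{-\sqrt s}$. Hence $\phi_0(s)=\mathbb E e^{s(N-S+S')}$ for independent $N\sim\mathcal N(-1,2)$, $S\sim f(x)$ and $S'\sim e^{1-x}f(x)$. The tails of $S$ and $S'$ show that the density $u_0$ of this sum satisfies
$$u_0(\ell)\ge c\min(1,e^{-\ell})(1+|\ell|)^{-3/2}.\tag{3}$$

*The deformation.* Put $r(s)=\min(1,|s|,|1-s|)$ and
$$\mathcal D=\{x+it:-\tfrac{|t|}2<x<1+\tfrac{|t|}2\},\qquad \mathcal D'=\{x+it:-\tfrac{|t|}4\le x\le1+\tfrac{|t|}4\}\setminus\{0,1\}.$$
On $\mathcal D$, the function $\phi_0$ is holomorphic and bounded, and the explicit formulas give
$$k'/k=O(1/r),\qquad \phi_0/k=O(r^2e^{-c|s|^2}).$$
Fix a small $\eta>0$. For every $s\in\mathcal D'$, the disc $|\omega-s|\le\eta r(s)$ and its double lie in $\mathcal D$. On the smaller disc, $|k(\omega)/k(s)-1|\le1/4$ and $\phi_0'(\omega)=O(1/r(s))$.

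For small $\epsilon\ge0$, consider the equation
$$\int_s^{\omega}k(\zeta)\,\mathrm d\zeta=\epsilon\,\phi_0(\omega).\tag{4}$$
Divide by $k(s)$ and compare with $\omega-s$. Rouché's theorem gives a unique root $\omega(s)$ in the disc. This root is simple and satisfies $\omega(s)-s=O(\epsilon r^2e^{-c|s|^2})$. It is holomorphic in $s$ by the implicit function theorem, and it commutes with conjugation by uniqueness. Set $\phi_\epsilon=\phi_0\circ\omega$. Then
$$\phi_\epsilon(s)-\phi_0(s)=O\big(\epsilon\,r(s)e^{-c|s|^2}\big)\quad\text{on }\mathcal D'.\tag{5}$$

*The deformation comes from a channel.* Define the real function
$$v(\ell)=\frac1{2\pi i}\int_{(1/2)}\big(\phi_\epsilon(s)-\phi_0(s)\big)e^{-s\ell}\,\mathrm ds.$$
Move the contour to the left boundary of $\mathcal D'$ if $\ell\le0$, and to its right boundary if $\ell>0$. By (5),
$$|v(\ell)|\le O(\epsilon)\min(1,e^{-\ell})\int_0^\infty t\,e^{-ct^2-t|\ell|/4}\,\mathrm dt\le O(\epsilon)\min(1,e^{-\ell})(1+|\ell|)^{-2}.$$
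By (3), $u_\epsilon=u_0+v$ is positive for small $\epsilon$. Fourier inversion gives $\int e^{s\ell}v(\ell)\,\mathrm d\ell=\phi_\epsilon(s)-\phi_0(s)$ for $\Re s=1/2$, and hence on the whole strip. By (5), this tends to zero at $s=0$ and $s=1$.

Thus $e^\ell u_\epsilon(\ell)$ and $u_\epsilon(\ell)$ are probability densities. Taking them as the output laws for inputs $0$ and $1$ gives a channel with transform $\phi_\epsilon$. It is symmetric when $\epsilon=0$.

*The information rates are unchanged.* Differentiating (4) gives $k(s)\,\mathrm ds=(k(\omega)-\epsilon\phi_0'(\omega))\,\mathrm d\omega$. After straightening the image contour,
$$\int_{(1/2)}\phi_\epsilon^dk\,\mathrm ds=\int_{(1/2)}\phi_0^dk\,\mathrm d\omega-\epsilon\int_{(1/2)}\phi_0^d\phi_0'\,\mathrm d\omega.$$
The last integral is zero because $\phi_0$ vanishes at both ends. By (1), $H_d(1/2)$ does not depend on $\epsilon$.

*The channels are inequivalent.* The map $\omega$ sends $(0,1)$ onto itself, so the minimizer $\sigma_\epsilon$ of $\phi_\epsilon$ satisfies $\omega(\sigma_\epsilon)=1/2$. By (4), $\int_{\sigma_\epsilon}^{1/2}k=\epsilon\phi_0(1/2)$. Hence $|\sigma_\epsilon-1/2|$, which is invariant under equivalence, increases strictly with $\epsilon$. ∎

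## VI. Symmetric Channels

In this section, we prove Theorem III.2. For a BIMS channel with nonconstant $\phi$, let $\tau$ be the least positive period of the real function $t\mapsto\phi(\frac12+it)$, with $\tau=\infty$ if there is none. Define
$$F_\tau(s)=\int_{1/2}^sk^{[\tau]}(\zeta)\,\mathrm d\zeta.$$
Since $k^{[\tau]}(1/2)>0$, this map is invertible near $1/2$.

**Lemma VI.1.** *Suppose that two BIMS channels have the same $C^{(d)}$ for all large $d$. Then either $\phi_1=\phi_2$ is constant, or both are nonconstant and*
$$\phi_1\circ F_{\tau_1}^{-1}=\phi_2\circ F_{\tau_2}^{-1}\quad\text{near }0.$$

*Proof.* Push $w(t)\,\mathrm dt$ forward to $[-1,1]$ by $\phi_\nu(\frac12+it)$. By (2), the two measures have the same moments of all large orders, so they agree away from $0$. They also have the same mass, so they are equal. The top of their support is $Z=\phi_1(\frac12)=\phi_2(\frac12)$. They are point masses exactly when the $\phi_\nu$ are constant, and we now exclude this case.

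For either channel, write $\psi(t)=\phi(\frac12+it)/Z=\mathbb E\cos tL$, where $L$ is nondegenerate and has all moments. The function
$$M(y)=\int\mathbf 1\{1-\psi(t)<y\}\,w(t)\,\mathrm dt$$
is the same for both channels. We shall extract from $M$ the contribution of the zeros of $1-\psi$.

By Cauchy–Schwarz, $|\psi''(t)-\psi''(0)|^2\le2\,\mathbb E[L^4]\,(1-\psi(t))$. So for small $y_0$, we have $(1-\psi)''\ge c$ on the set $\{1-\psi<y_0\}$. Each component of this set is a bounded interval with a single minimum point $t_n$. Put $\epsilon_n=1-\psi(t_n)$. The points $t_n$ are uniformly separated, because $\psi'''$ is bounded.

The function $\psi$ is bounded and holomorphic for $|\Im t|<1/2$. The inverse function theorem therefore solves $1-\psi(t)=\epsilon_n+x^2$ for $t$, holomorphically in $x$ and with $|t-t_n|<1/4$, on a disc $|x|<r$ whose radius does not depend on $n$. Shrink $y_0$ so that $y_0<r^2/4$ for both channels. Changing variables and using Cauchy's estimates, we get, for $y<y_0$,
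$$M(y)=\sum_n\sum_{j\ge0}\beta_{n,j}(y-\epsilon_n)_+^{j+1/2},\qquad \beta_{n,j}=O(r^{-2j}e^{-|t_n|}).$$

Convolution with $y_+^{-1/2}$ replaces $(y-\epsilon_n)_+^{j+1/2}$ by $\mathrm B(j+\frac32,\frac12)(y-\epsilon_n)_+^{j+1}$, where $\mathrm B$ is the beta function. Apply this to both channels, subtract, and group equal values of $\epsilon_n$. The result is an identity
$$\sum_\epsilon\mathbf 1\{y>\epsilon\}\,\alpha_\epsilon(y)=0,\qquad |y|<y_0.\tag{6}$$
Here the sum is countable, each $\alpha_\epsilon$ is analytic on $[-y_0,y_0]$, and the derivatives of each fixed order have summable supremum norms.

The jump of the left side at $\epsilon$ is $\alpha_\epsilon(\epsilon)$, so all these numbers vanish. Each term is then Lipschitz, with summable constants, and we may differentiate termwise. This gives (6) with $\alpha_\epsilon'$ in place of $\alpha_\epsilon$, first almost everywhere and then everywhere by left continuity. Iterating shows that all derivatives of $\alpha_\epsilon$ vanish at $\epsilon$.

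In particular, $\alpha_0\equiv0$. So the part $M^0$ of $M$ that comes from indices with $\epsilon_n=0$ is the same for both channels. The corresponding $t_n$ are the multiples of $\tau$, or just $0$ if $\tau=\infty$. For small $t>0$ we therefore have
$$M^0(1-\psi(t))=\frac1{\pi i}F_\tau(\tfrac12+it).$$
Since $M^0$ is strictly increasing, the claimed identity holds on a short imaginary segment, and hence near $0$. ∎

It remains to show that $\tau_1=\tau_2$. Put $h=\pi\log2$ and
$$\mathcal Q_\tau=\{x+it:\tfrac12<x<1,\ 0<t<\tfrac\tau2\},\qquad \mathcal S=\{\zeta:\Re\zeta>0,\ 0<\Im\zeta<h\}.$$

**Lemma VI.2.** *The map $F_\tau$ is injective on $\mathcal Q_\tau$. There are numbers $m_\tau\ge0$, strictly decreasing in $\tau\in(0,\infty]$, such that:*

1. *$F_\tau(\mathcal Q_\tau)$ contains $\mathcal S$ and the ray $ih+(m_\tau,\infty)$.*
2. *If $\tau<\infty$ and $\zeta\in\mathcal S$ tends to a point of $[0,ih]\cup[0,\infty)\cup(ih+[0,m_\tau])$, then $F_\tau^{-1}(\zeta)$ accumulates only on the closed left, bottom and top edges of $\mathcal Q_\tau$.*

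*Proof.* By symmetry and periodicity, $k^{[\tau]}$ is real on the left, bottom and top edges. For the right edge, compute
$$k(1+it)=f(t)\Big(i-\frac1t\Big),\qquad f(t)=\frac{\pi}{2(1+t^2)\sinh\pi t}.$$
The function $f$ is odd, and it is positive and decreasing on $(0,\infty)$. For $0<t<\tau/2$ it follows that $\Re k^{[\tau]}(1+it)<0$ and
$$\Im k^{[\tau]}(1+it)=\sum_{j\ge0}\big[f(j\tau+t)-f((j+1)\tau-t)\big]>0,$$
where the sum is read as $f(t)$ if $\tau=\infty$.

At $s=1$, the principal part $\frac1{2(s-1)^2}-\frac1{2(s-1)}$ has positive imaginary part in $\mathcal Q_\tau$, and the regular part has a real limit. If $\tau=\infty$, then $k\to0$ at infinity. The minimum principle now gives $\Im F_\tau'=\Im k^{[\tau]}>0$ in $\mathcal Q_\tau$. Integrating along segments in this convex domain proves injectivity.

Now consider the boundary values of $F_\tau$. The bottom edge maps onto $[0,\infty)$, and $F_\tau\to\infty$ at $s=1$. The left edge maps onto the segment from $0$ to $ih$, because $\int w=\log2$. If $\tau=\infty$, then $F_\tau\to ih$ at infinity, and we put $m_\infty=0$. If $\tau<\infty$, then on the top edge
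$$F_\tau(x+\tfrac{i\tau}2)=ih+2\sum_{j\ge0}\Theta\big(x,(j+\tfrac12)\tau\big),\qquad \Theta(x,t)=\int_{1/2}^x\Re k(x'+it)\,\mathrm dx'.$$
Let $m_\tau$ be the largest real part attained on this edge. For $\frac12<x\le1$ and $t>0$, we have $\partial_t\Theta=-\Im k(x+it)<0$, and $\Theta\to0$ as $t\to\infty$. Hence $m_\tau$ is positive and strictly decreasing. Finally, $\Im F_\tau>h$ on the open right edge, since it decreases to $h$ as $t$ increases.

The connected set $\mathcal S\cup(ih+(m_\tau,\infty))$ avoids all these boundary values, so it avoids the boundary of $F_\tau(\mathcal Q_\tau)$. It meets $F_\tau(\mathcal Q_\tau)$ near $0$, which proves part 1.

Each limit point in part 2 is a boundary value of $F_\tau$, so by injectivity it is not an interior value. It is not attained on the open right edge or at $s=1$. This proves part 2. ∎

*Proof of Theorem III.2.* By Lemma VI.1, we may assume that both $\phi_\nu$ are nonconstant. If $\tau_1=\tau_2$, that lemma gives $\phi_1=\phi_2$.

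Suppose instead that $\tau_1<\tau_2$, so that $m_{\tau_2}<m_{\tau_1}$. The bounded holomorphic functions $\Phi_\nu=\phi_\nu\circ F_{\tau_\nu}^{-1}$ agree near $0$, and hence on $\mathcal S$.

The function $\phi_1$ is real on the left, bottom and top edges of $\mathcal Q_{\tau_1}$. By part 2 of Lemma VI.2, $\Im\Phi_1$ has boundary value zero on $[0,ih]$, on $[0,\infty)$ and on $ih+[0,m_{\tau_1}]$. By part 1, $\Phi_2$ is holomorphic along the ray $ih+(m_{\tau_2},\infty)$. It is real on the initial segment $ih+(m_{\tau_2},m_{\tau_1})$, so it is real on the whole ray.

Thus $\Im\Phi_1$ is a bounded harmonic function on a half-strip that vanishes on the entire boundary. It is identically zero, so $\phi_1$ is constant. This is a contradiction. ∎

## VII. Proofs

We now prove Theorem III.1 and Corollary III.1.

### A. Isolating the Saddle Point

Call $(\psi,a)$ an *admissible pair* if:

- $\psi$ is the characteristic function of a random variable with finite support $\{\ell_j\}$, mean zero and positive variance;
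- $a$ is holomorphic in a strip $|\Im t|<\eta$ and is $O(e^{-|\Re t|})$ there.

Let $\tau\in(0,\infty]$ be the least positive period of $\psi$. Put $a^{[\theta]}(t)=\sum_{r\in\mathbb Z}a(t+r\theta)$, with $a^{[\infty]}=a$, and
$$U(\lambda)=\int_{\mathbb R}a(t)e^{-\lambda(1-\psi(t))}\,\mathrm dt.$$
Let $t(y)$ be the local solution of $1-\psi(t)=y^2$ with $t(0)=0$ and $t'(0)>0$. Define $c_j(\psi,b)$ as $\Gamma(j+\frac12)$ times the coefficient of $y^{2j}$ in $b(t(y))\,t'(y)$.

For a small fixed $t_0>0$, the substitution $t=t(y)$ gives the usual saddle-point expansion
$$\int_{-t_0}^{t_0}b(t)e^{-\lambda(1-\psi(t))}\mathrm dt=\sum_{j<B}c_j(\psi,b)\lambda^{-j-1/2}+O(\lambda^{-B-1/2}).\tag{7}$$
It holds uniformly over bounded families of holomorphic functions $b$ on $|t|<\eta$.

**Lemma VII.1.** *If two admissible pairs satisfy $U_1(\lambda)-U_2(\lambda)=O(\lambda^{-B})$ for every $B$, then*
$$c_j\big(\psi_1,a_1^{[\tau_1]}\big)=c_j\big(\psi_2,a_2^{[\tau_2]}\big)\quad\text{for all }j.$$

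*Proof.* For either pair, let $\|t\|=\max_j\operatorname{dist}(t\ell_j,2\pi\mathbb Z)$. Then
$$1-\Re\psi(t)\ge c\|t\|^2,\qquad|\psi(t+u)-\psi(t)|\le\|u\|.\tag{8}$$
Fix $B$, let $T$ be large, and put $\delta=\min_{t_0\le t\le T}\|t\|$.

Let $M=3(B+2)$, and consider the three values $\Lambda=\exp(T/M^r)$, $r=1,2,3$. The corresponding intervals $(\Lambda^{-B-2},\Lambda^{-1/3})$ are disjoint. Choose $\Lambda$ so that its interval contains neither $\delta_1$ nor $\delta_2$. We claim that for each pair, uniformly for $\Lambda\le\lambda\le2\Lambda$,
$$U(\lambda)=\sum_{j<B}\kappa_j(T)\lambda^{-j-1/2}+O(\Lambda^{-B-1/2}),\qquad\lim_{T\to\infty}\kappa_j(T)=c_j(\psi,a^{[\tau]}).\tag{9}$$

*Case 1: $\tau<\infty$.* Fold the integral onto $[-\tau/2,\tau/2]$. There $\Re\psi<1$ except at $0$, so (7) gives (9).

*Case 2: $\tau=\infty$ and $\delta\ge\Lambda^{-1/3}$.* By (8), the range $t_0\le|t|\le T$ contributes $O(e^{-c\Lambda^{1/3}})$. The range $|t|>T$ contributes $O(e^{-T})=O(\Lambda^{-M})$. Again (7) gives (9).

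*Case 3: $\tau=\infty$ and $\delta\le\Lambda^{-B-2}$.* Take $t^*$ attaining $\delta$, and the integer vector nearest to $(t^*\ell_j/2\pi)_j$. This vector is nonzero for large $T$. Divide both by the greatest common divisor of its entries. We obtain $0<\theta\le T$ and a primitive integer vector $(n_j)$ with
$$|\theta\ell_j-2\pi n_j|\le\delta\quad\text{for all }j.$$
The number $\theta$ is bounded away from zero, and $\|\theta\|\to0$. Since $\psi$ has no period, $\theta\to\infty$ as $T\to\infty$ through this case.

We next show that $\|t\|>T^{-2}$ for $t_0\le t\le\theta/2$. Suppose not, and let $(m_j)$ be the integer vector nearest to $(t\ell_j/2\pi)_j$. The integers $m_jn_l-m_ln_j$ are $O(T(\|t\|+\delta))=o(1)$, so they vanish. By primitivity, $m=rn$ for an integer $r=O(T)$. Hence $|t-r\theta|=O(\|t\|+T\delta)=o(1)$. This is impossible, since $t$ is at distance at least $t_0$ from $\theta\mathbb Z$.

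Now fold the integral onto $[-\theta/2,\theta/2]$, replacing $\psi(t+r\theta)$ by $\psi(t)$. The exponential function is $1$-Lipschitz on the left half-plane, so by (8) the factor $e^{-\lambda(1-\psi)}$ changes by at most $\lambda|r|\delta$. Since $a$ decays exponentially, the total error is $O(\lambda\delta)=O(\Lambda^{-B-1})$. In the folded integral, the range $|t|\ge t_0$ contributes $O(e^{-c\Lambda T^{-4}})$. Thus (7) gives (9) with $\kappa_j=c_j(\psi,a^{[\theta]})$, which tends to $c_j(\psi,a)$.

This proves the claim. Subtracting the two instances of (9), we find that the polynomial
$$\sum_{j<B}(\kappa_{1,j}-\kappa_{2,j})\Lambda^{-j}x^j$$
is $O(\Lambda^{-B})$ for $x=\Lambda/\lambda\in[\frac12,1]$. Its degree is bounded, so each coefficient is $O(\Lambda^{-B})$. Hence $\kappa_{1,j}-\kappa_{2,j}\to0$ for $j<B$, and $B$ was arbitrary. ∎

### B. Recovering the Channel from the Saddle Point

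Call a binary-input DMC *two-sided* if it has both a positive and a negative finite log-likelihood ratio. Then $\phi$ is strictly convex on $\mathbb R$ and tends to infinity in both directions. Let $\sigma$ be its minimizer, and let $z=\phi(\sigma)$. For $p\in(0,1)$, define
$$e_d=\frac1{2\pi i}\int_{(\sigma)}\Big(\frac{\phi(s)}z\Big)^d\Big(\frac{\phi(s)}z-1\Big)^2k_p(s)\,\mathrm ds.$$
The squared factor has a zero of order four at $\sigma$, so the integrand is regular on the contour even if $\sigma$ is an integer.

**Proposition VII.1.** *For two-sided channels, the following hold.*

1. *The sequence $e_d$ is never negligible.*
2. *If $z_1=z_2$, $p_2\in\{p_1,q_1\}$, and $e_{1,d}-e_{2,d}$ is negligible, then $(W_1,p_1)$ and $(W_2,p_2)$ are equivalent.*

*Proof.* Exchanging the inputs leaves $e_d$ unchanged. We may therefore assume $p\ge q$, and $p_1=p_2=p$ in part 2.

The pair
$$\psi(t)=\frac{\phi(\sigma+it)}z,\qquad a(t)=\frac{(\psi(t)-1)^2k_p(\sigma+it)}{2\pi}$$
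is admissible, and $U(\lambda)=\mathbb E[e_N]$ for $N\sim\mathrm{Poi}(\lambda)$. The Poisson average of a negligible sequence is $O(\lambda^{-B})$ for every $B$.

Let $s(x)$ be the increasing analytic bijection of $\mathbb R$ defined by $\phi(s(x))=z(1+x^2)$. Put
$$G(x)=k_p^{[\tau]}(s(x))\,s'(x),\qquad\Psi(x)=G(x)+G(-x).$$
These functions are meromorphic near the real axis. Since $\sigma+it(y)=s(iy)$,
$$a^{[\tau]}(t(y))\,t'(y)=\frac{y^4G(iy)}{2\pi}.$$
Thus the numbers $c_j(\psi,a^{[\tau]})$ determine $\Psi$ near $0$, and hence along $\mathbb R$. By Lemma VII.1, the hypothesis of part 2 implies $\Psi_1=\Psi_2$. Taking $a_2=0$ in that lemma shows that a negligible $e_d$ would imply $\Psi=0$.

For $v>z$, let $R(v)$ be minus the residue of $\Psi$ at $x=\sqrt{v/z-1}$. Periodization does not change the principal parts of $k_p$ on the real axis, and residues of differentials are invariant under a change of variable. For all large $v$, we obtain
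$$R(v)=\sum_{m\ge2}\frac{(-1)^m}{m(m-1)}\Big[p^mq^{1-m}\,\mathbf 1\{\phi(m)=v\}+q^mp^{1-m}\,\mathbf 1\{\phi(1-m)=v\}\Big].\tag{10}$$
Each indicator is nonzero for at most one $m$, and that $m$ tends to infinity with $v$. In part 2 we know that $R_1=R_2$.

*Suppose $p>q$.* Put $\alpha_m=p^mq^{1-m}/(m(m-1))$. Both $\alpha_m$ and $\alpha_{m+1}-\alpha_m$ tend to infinity, while the weights of the second indicator tend to zero. Hence $|R(\phi(m))|=\alpha_m+o(1)$, which proves part 1.

For part 2, evaluate $R_1=R_2$ at $v=\phi_1(m)$. For large $m$ we must have $v=\phi_2(m')$ with $\alpha_{m'}=\alpha_m+o(1)$, so $m'=m$. Thus $\phi_1$ and $\phi_2$ agree at all large integers, and they are identical.

*Suppose $p=q$.* No two of the numbers $(-1)^m/(m(m-1))$, $m\ge2$, sum to zero. So $R(\phi(m))\ne0$ for large $m$, which proves part 1.

For part 2, consider the four eventually increasing sequences
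$$\phi_1(m),\quad\phi_1(1-m),\quad\phi_2(m),\quad\phi_2(1-m).$$
Let $P$ be a large prime, and let $v$ be the least of their values at $m=P$. Then only indices $m\le P$ occur in (10) for $R_1(v)$ and $R_2(v)$. The terms with $m<P$ are rational numbers whose denominators are prime to $P$.

Let $n_\nu\in\{0,1,2\}$ count the terms with $m=P$ in $R_\nu(v)$. Since $R_1(v)=R_2(v)$, the reduced denominator of $(n_1-n_2)/(P(P-1))$ is prime to $P$. Hence $n_1=n_2$, and both are positive by the choice of $v$.

So for every large prime, one of the two sequences of $W_1$ agrees at that prime with one of the two sequences of $W_2$. The same two sequences agree at infinitely many primes. It follows that $\phi_2(s)\equiv\phi_1(s)$ or $\phi_2(s)\equiv\phi_1(1-s)$. ∎

### C. Uniqueness for General Binary-Input DMCs

*Proof of Theorem III.1.* Channels of zero capacity are all equivalent, so assume that both capacities are positive. Then $\phi_\nu(1/2)<1$, and by (1) the equivocations decay exponentially.

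Exchange inputs if necessary so that each $\phi_\nu$ is of one of three kinds: constant, two-sided with $\sigma_\nu\ge1/2$, or strictly decreasing. For the last kind, put $\sigma_\nu=\infty$.

**Step 1: a common form for parts 1 and 2.** In both cases we obtain, for all large $d$,
$$H_{1,d}(p_{1,d})=H_{2,d}(p_{2,d}),\tag{11}$$
where $p_{\nu,d}-p_\nu$ is negligible and $p_2\in\{p_1,q_1\}$.

In part 2, letting $d\to\infty$ gives $h_b(p_1)=h_b(p_2)$, and we take $p_{\nu,d}=p_\nu$.

In part 1, put $p_1=p_2=1/2$. The capacity-achieving probability $p^*_{\nu,d}$ satisfies
$$2(p^*_{\nu,d}-\tfrac12)^2\le\log2-h_b(p^*_{\nu,d})\le H_{\nu,d}(\tfrac12),$$
so it is exponentially close to $1/2$. The difference $I^{(d)}(W_1,p)-I^{(d)}(W_2,p)$ is nonnegative at $p^*_{1,d}$ and nonpositive at $p^*_{2,d}$. We take $p_{1,d}=p_{2,d}$ to be a zero between these points.

**Step 2: residues.** Assume for now that neither $\phi_\nu$ is constant. Let $A_m(d,p)$ be minus the residue of $\phi^dk_p$ at $s=m$. Explicitly,
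$$A_1=p\,\phi(1)^d\Big[1-\log\frac pq-d\,\frac{\phi'(1)}{\phi(1)}\Big],\qquad A_m=\frac{(-1)^mp^mq^{1-m}}{m(m-1)}\,\phi(m)^d\quad(m\ge2).$$
Shifting the contour in (1) gives
$$J_n(d,p):=H_d(p)-\sum_{m=1}^nA_m(d,p)=\frac1{2\pi i}\int_{(\gamma)}\phi^dk_p\,\mathrm ds,\qquad n<\gamma<n+1.$$
Choose $\gamma$ within $1/d$ of the minimizer of $\phi$ on $[n,n+1]$, and at distance at least $1/d$ from the integers. Since $|\phi(\gamma+it)|\le\phi(\gamma)$, we get, locally uniformly in $p\in(0,1)$,
$$|J_n|+|\partial_pJ_n|=O\Big(d^2\big(\min_{[n,n+1]}\phi\big)^d\Big).\tag{12}$$

**Step 3: induction.** Consider the following statement about an integer $n\ge0$:

- both $\sigma_\nu$ exceed $n$;
- the channels have the same functions $A_1,\dots,A_n$;
- if $n\ge1$, then $p_1=p_2$.

It holds for $n=0$. We show that if it holds for $n$, then either the pairs are equivalent or it holds for $n+1$.

Put $b_\nu=\min_{[n,n+1]}\phi_\nu$, $b=\max(b_1,b_2)$ and
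$$u_{\nu,d}=b^{-d}J_{\nu,n}(d,p_\nu).$$
Cancel the common residue terms in (11), and use (12) to replace $p_{\nu,d}$ by $p_\nu$. This shows that $u_{1,d}-u_{2,d}$ is negligible. Each channel is of one of three types.

- **(a)** $b_\nu<b$. Then $u_{\nu,d}$ is negligible.
- **(b)** $b_\nu=b$ and $\sigma_\nu>n+1$. Then $b=\phi_\nu(n+1)$. Moving the contour slightly past $n+1$ shows that $u_{\nu,d}$ differs negligibly from $b^{-d}A_{\nu,n+1}(d,p_\nu)$. This is a nonzero affine function of $d$, and it is nonconstant if $n=0$.
- **(c)** $b_\nu=b$ and $\sigma_\nu\le n+1$. Then the channel is two-sided and $b=z_\nu$. The second difference $u_{\nu,d+2}-2u_{\nu,d+1}+u_{\nu,d}$ equals $e_{\nu,d}$, which is not negligible by Proposition VII.1.

Sequences of different types cannot differ negligibly, and at least one channel is not of type (a). If both are of type (c), Proposition VII.1 gives equivalence.

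If both are of type (b), then $\phi_1(n+1)=\phi_2(n+1)$ and the two affine functions coincide. For $n\ge1$, this gives the statement for $n+1$. For $n=0$, compare the constant terms. If $p_2=q_1$, they give $p_1-q_1=\log(p_1/q_1)$, which forces $p_1=q_1$. Hence $p_1=p_2$ in either case. The slopes then give $\phi_1'(1)=\phi_2'(1)$, so the functions $A_1$ coincide.

If the induction never stops, then $p_1=p_2$ and $\phi_1(n)=\phi_2(n)$ for every $n\ge1$. Again the pairs are equivalent.

**Step 4: erasure channels.** If $\phi\equiv\epsilon$, then $H_d(p)=\epsilon^dh_b(p)$. If both channels are of this kind, (11) gives $\epsilon_1=\epsilon_2$, and the pairs are equivalent.

If exactly one is, run Step 3 with $n=0$. The erasure channel gives a sequence $u_d$ that is a nonzero constant if $\epsilon=b$, and negligible otherwise. Neither possibility matches type (b) or type (c). If the other channel is of type (a), then $\epsilon=b$, and again the sequences do not match. So this case cannot occur. Parts 1 and 2 are proved.

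**Step 5: part 3.** Here $\phi_\nu(0)=\phi_\nu(1)=1$. Both channels are therefore two-sided with $\sigma_\nu\in(0,1)$, and $b=e^{-\rho}$ at $n=0$. Moreover,
$$0\le C^{(d)}(W_\nu)-\log2+H_{\nu,d}(\tfrac12)\le H_{\nu,d}(\tfrac12)-H_{\nu,d}(p^*_{\nu,d}).$$
By (12) and the bound on $p^*_{\nu,d}$ in Step 1, the right side is $b^d$ times a negligible sequence. The hypothesis therefore makes $u_{1,d}-u_{2,d}$ negligible. Both channels must be of type (c), and Proposition VII.1 applies. ∎

### D. Finitely Many Views

We use analytic cell decomposition [16]: every set definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and exponentiation, is a finite union of definable connected real-analytic submanifolds.

*Proof of Corollary III.1.* Channels with equal rows are recognized by $C^{(1)}=0$. Pad the other channels with zero columns to size $2\times m$, and split the pairs of such matrices into finitely many classes according to their patterns of zeros.

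On each class, $f_d=C^{(d)}(W_1)-C^{(d)}(W_2)$ is definable. It is also analytic. Indeed, the mutual information is analytic in the positive entries and in $p$, its maximizer is interior, and its second derivative in $p$ is negative, so the implicit function theorem applies.

We claim that on any definable subset of a class, finitely many $f_d$ have the same common zeros as all of them. We use induction on dimension. By cell decomposition, it suffices to treat a connected analytic submanifold. If every $f_d$ vanishes identically there, nothing is needed. Otherwise, some $f_d$ has a zero set that is empty or of smaller dimension, and the induction hypothesis applies to that set. The claim and Theorem III.1 give a finite $d_0(m)$.

For the lower bound, take a positive $2\times m$ channel that is not symmetric and has distinct likelihood ratios. The matrices in a small neighborhood of it are pairwise inequivalent. The first $d_0(m)$ capacities thus map an open subset of $\mathbb R^{2m-2}$ continuously and injectively into $\mathbb R^{d_0(m)}$. Invariance of domain gives $d_0(m)\ge2m-2$. ∎

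## VIII. Conclusion and Future Work

The sequence of multi-view capacities determines a channel up to equivalence within the class of binary-input DMCs, and also within the class of BIMS channels. With three or more inputs it does not.

Several questions remain open. Our proof gives no explicit upper bound on $d_0(m)$ and no stability estimate. The real-output examples share their uniform-input information rates, but we do not know whether capacities determine every binary-input channel with an infinite output alphabet. Finally, the counterexamples with three or more inputs are highly structured, and it would be interesting to decide whether almost every DMC of a given size is determined by its uniform-input multi-view information rates.

## References

[1] V. A. Rameshwar and N. Weinberger, "Information rates over multi-view channels," arXiv:2405.07264, 2024.

[2] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

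[3] F. Kanaya and T. S. Han, "The asymptotics of posterior entropy and error probability for Bayesian estimation," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[4] M. Mitzenmacher, "On the theory and practice of data recovery with multiple versions," in *Proc. IEEE ISIT*, 2006.

[5] I. Land and J. Huber, "Information combining," *Found. Trends Commun. Inf. Theory*, vol. 3, 2006.

[6] A. Gorle and T. Weissman, "Information, estimation, and prediction for discrete memoryless channels via Poissonization," arXiv:2610.27737, 2026.

[7] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] M. Ledoux, "Heat flow derivatives and minimum mean-square error in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] P. Mansanarez, G. Poly, and Y. Swan, "Derivatives of entropy and the MMSE conjecture," arXiv:2311.04831, 2023.

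[10] "A counterexample to the MMSE conjecture," arXiv:2612.27963, 2026.

[11] M. Kac, "Can one hear the shape of a drum?" *Amer. Math. Monthly*, vol. 73, 1966.

[12] M. Kwaśnicki, "Random walks are determined by their trace on the positive half-line," *Ann. Henri Lebesgue*, vol. 3, 2020.

[13] S. Zelditch, "Spectral determination of analytic bi-axisymmetric plane domains," *Geom. Funct. Anal.*, vol. 10, 2000.

[14] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: Harmonic sums," *Theoret. Comput. Sci.*, vol. 144, 1995.

[15] N. Merhav and I. Sason, "An integral representation of the logarithmic function with applications in information theory," *Entropy*, vol. 22, 2020.

[16] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.
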